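# Stable Equilibrium Selection Is Asymptotically No Better than Random Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent reinforcement learning computes equilibria from estimated payoffs, so it needs solution concepts that vary continuously with those payoffs. Nash equilibrium does not, and regularized concepts have been proposed that give up some optimality in return for stability. We determine the best such exchange available to any solution concept with independent play. For $n$-player games with $m\le n/\log n$ actions and payoffs in $[0,1]$, the least worst-case exploitability of a continuous map from payoffs to mixed profiles is
$$1-\frac1m-\Theta\!\left(\sqrt{\frac{\log n}{mn}}\right).$$
Uniformly random play already guarantees $1-1/m$. Allowing a rule to stray a distance $\omega$ from a continuous one adds only a term of order $\omega$ to the improvement. The lower bound comes from a Borsuk–Ulam argument that extracts symmetry from continuity. The matching upper bound is a Lipschitz quantal response equilibrium computed by a contraction. The same quantity is exactly the minimax exploitability of independently trained agents in cross-play, whatever their algorithms and sample sizes. The lower bound extends to Markov games and constrains the parameters for which risk-sensitive quantal response equilibria can be stable.

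## 1 Introduction

An equilibrium solver inside a learning algorithm sees only an estimate of the game. If its output can jump when the estimate moves slightly, two runs may settle on incompatible conventions. Each run then looks good in self-play, while a team assembled from different runs fails.

Gonzales, Horwitz, Mazumdar and Ratliff (2026) identify this as a basic obstacle to learning in general-sum Markov games with function approximation. They replace the Nash oracle in optimistic value iteration by the risk-sensitive quantal response equilibrium (RQRE) of Mazumdar, Panaganti and Shi (2025). They argue that the resulting policy map is Lipschitz, and they report better cross-play in two-player benchmarks. They describe a Pareto frontier between performance and robustness, with Nash equilibrium at one end.

That proposal leaves the location of the frontier open. Small examples show that a continuous rule cannot be arbitrarily accurate. They do not exclude a well-designed rule that is stable and has modest exploitability in every game. We therefore ask:

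> *How close to equilibrium can a solution concept stay if it must be stable under errors in the payoffs?*

With many players, the answer is that it gains almost nothing in the worst case over ignoring the payoffs.

**Contributions.**

- **The frontier.** We find the least exploitability of stable rules, with the exact leading term and the order of the second term, whenever $m\le n/\log n$ (Theorem 1). The lower bound assumes no symmetry, modulus of continuity or computational limit. In particular, it covers every neural equilibrium solver with continuous activations.
- **An optimal stable rule.** A quantal response equilibrium with a specially chosen response function attains the second term up to a constant factor (Algorithm 1).
- **Cross-play.** The minimax exploitability of independently trained agents equals that of continuous rules (Theorem 3). It tends to the largest possible value as $n,m\to\infty$, although self-play exploitability can be made arbitrarily small.
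- **Risk sensitivity.** In the hard games, players neglect an action that is almost surely best (Theorem 2). This gives a necessary condition for stability of entropic RQRE (Corollary 2).

Appendix A discusses earlier work and the sources of our tools.

## 2 Preliminaries

There are $n\ge2$ players, each with action set $A=\{0,\dots,m-1\}$, where $m\ge2$. A game is a tuple $u=(u_1,\dots,u_n)$ of functions $u_i:A^n\to[0,1]$, extended multilinearly to mixed profiles $\pi\in\Delta(A)^n$. The games form a compact cube $\mathcal G_{n,m}$ with norm $\|\cdot\|_\infty$. The regret of player $i$ and the *exploitability* of $\pi$ are
$$\mathrm{reg}_i(\pi;u)=\max_{b\in A}u_i(b,\pi_{-i})-u_i(\pi),\qquad \mathrm{gap}(\pi;u)=\max_i\mathrm{reg}_i(\pi;u).$$
Logarithms are natural, $\mathrm{TV}$ is total variation distance, and all implied constants are absolute.

### 2.1 Stable Selection Rules

**Definition 1 (Stability).** A *rule* is a map $f:\mathcal G_{n,m}\to\Delta(A)^n$. It is *$\omega$-stable* if some continuous rule $\tilde f$ satisfies $\mathrm{TV}(f_i(u),\tilde f_i(u))\le\omega$ for all $i$ and $u$. Define
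$$\mathrm{gap}^\star(n,m,\omega)=\inf_{f\ \omega\text{-stable}}\ \sup_{u\in\mathcal G_{n,m}}\mathrm{gap}(f(u);u),\qquad \mathrm{gap}^\star(n,m)=\mathrm{gap}^\star(n,m,0).$$

The $0$-stable rules are the continuous ones. At the other extreme, every rule is within $1-1/m$ of uniform play, so $\mathrm{gap}^\star(n,m,1-1/m)=0$. Uniform play picks a best response with probability at least $1/m$, so $\mathrm{gap}^\star(n,m)\le1-1/m$.

**Example 1 (The familiar obstruction).** Let $n=m=2$, and let $x,y$ be the two probabilities of action $1$. Move along the segment from the game $u_i=\mathbf 1\{a_i=0\}$ to the coordination game $u_i=\mathbf 1\{a_1=a_2\}$. Everywhere on this segment, a profile with $x+y=1/2$ has regrets at least $2x^2$ and $2y^2$, and hence exploitability at least $1/8$.

A continuous rule with exploitability below $1/8$ starts with $x+y<1/4$, so it ends with $x+y<1/2$. The same argument with the actions exchanged shows that it ends with $x+y>3/2$. Thus $\mathrm{gap}^\star(2,2)\ge1/8$.

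### 2.2 Quantal Response and Risk

A *response function* $R$ sends a vector of action values to a full-support distribution, giving weakly more probability to better actions. A *quantal response equilibrium* (QRE; McKelvey and Palfrey, 1995) is a solution of $\pi_i=R(u_i(\cdot,\pi_{-i}))$ for all $i$.

**Definition 2 (Entropic RQRE).** Fix a precision $\epsilon>0$ and a risk aversion $\tau>0$. A profile $\pi$ is an entropic RQRE if each $\pi_i$ maximizes
$$x\ \mapsto\ -\frac1\tau\log\mathbb E_{a_{-i}\sim\pi_{-i}}e^{-\tau u_i(x,a_{-i})}-\frac1\epsilon\sum_b x(b)\log x(b)$$
over $x\in\Delta(A)$.

## 3 The Stability–Exploitability Frontier

The optimal rule mixes uniformly and adds a bonus for actions whose value is close to $1$. Put
$$\gamma=\frac{1}{16\,n^{1/4}},\qquad \kappa=\frac1{24\sqrt{mn}},\qquad \psi(v)=\sqrt{\log\frac1{\min\{\max\{1-v,\gamma\},1/4\}}}-\sqrt{\log4}.$$
For $h\in\mathbb R_{\ge0}^A$, spread each level of $h$ evenly over the actions that exceed it:
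$$\Lambda(h)=\int_0^{\max_bh_b}\mathrm{unif}\{b:h_b>y\}\,dy.$$
Applying $\psi$ coordinatewise, define
$$R(v)=\Big(1-\kappa\max_b\psi(v_b)\Big)\mathrm{unif}(A)+\kappa\Lambda(\psi(v)).\tag{1}$$

> **Algorithm 1 (Stable QRE).** The input is a game $u$ and a number of iterations $T$.
> 1. Set $\pi_i=\mathrm{unif}(A)$ for every $i$.
> 2. Repeat $T$ times: for all $i$ simultaneously, set $\pi_i\leftarrow R(u_i(\cdot,\pi_{-i}))$.
> 3. Return $\pi$.

**Theorem 1 (Frontier).** There are absolute constants $c,C>0$ such that the following hold for all $n,m\ge2$ and $0\le\omega\le1-1/m$.

**(a)** We have
$$\mathrm{gap}^\star(n,m,\omega)\ \ge\ 1-\frac1m-C\left(\omega+\sqrt{\frac{\log n}{mn}}+\frac{\log n}{n}\right).$$

**(b)** If $m\le n/\log n$, then
$$\mathrm{gap}^\star(n,m,\omega)\ \le\ 1-\frac1m-c\left(\omega+\sqrt{\frac{\log n}{mn}}\right).$$
For $\omega=0$, the bound is attained by the QRE of (1). This QRE is unique, Algorithm 1 converges to it at rate $2^{-T}$, and each player's strategy is $3$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.

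**(c)** We have $\mathrm{gap}^\star(n,m)\le1-1/\min\{n,m\}$.

When $m\le n/\log n$, the last term in (a) is at most the one before it, so (a) and (b) match. For larger $m$, parts (a) and (c) place $1-\mathrm{gap}^\star(n,m)$ between $1/n$ and $O(\log n/n)$. Part (c) is a smoothed form of a known construction and is included for comparison.

Continuous rules therefore cannot approach Nash equilibrium uniformly over games. In the range of (b), passing from Lipschitz constant $3$ to arbitrary continuity does not even change the order of the gain over random play. The proofs are in Appendices B and C.

### 3.1 Structure of the Hard Games

Part (a) follows from a more precise statement.

**Theorem 2 (Stable rules miss a sure thing).** Let $r\ge1$ be an integer and let $q=2^r$, with $rq<n$. Let $0<\delta\le1/2$ and $\omega\ge 0$, and set
$$\theta=\frac{\lceil q/m\rceil}{q}+3\omega,\qquad L=\log\frac r\delta,\qquad \eta=\sqrt{\frac{5\theta L}{n}}+\frac{20L}{n}.$$
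For every $\omega$-stable rule $f$, there are a game $u$, a set $I$ of at least $n-rq$ players, and actions $(a_i^\star)_{i\in I}$ such that $\pi=f(u)$ satisfies
$$\mathbb E_{a_{-i}\sim\pi_{-i}}\max_{b\in A}\big|u_i(b,a_{-i})-\mathbf 1\{b=a_i^\star\}\big|\le\delta\quad\text{for all } i\in I,\tag{2}$$
$$\frac1n\sum_{i\in I}\pi_i(a_i^\star)\le\theta+4\eta.\tag{3}$$

By (2), each player in $I$ has one action that pays nearly $1$, while all the others pay nearly $0$. This holds for almost every realization of the opponents' play, so there is essentially no risk to hedge. By (3), a continuous rule nevertheless selects that action about as often as a blind guess would.

The failure is not confined to one player. Appendix B.4 also gives, for every $\omega$-stable rule, a game in which
$$\frac1n\sum_i\mathrm{reg}_i(f(u);u)\ge1-\frac1m-O\!\left(\omega+\sqrt{\frac{\log n}{n}}\right).\tag{4}$$

## 4 Cross-Play & Stability of RQRE

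### 4.1 Independently Trained Agents

A *learner* repeatedly chooses a joint action $a\in A^n$ and observes independent Bernoulli rewards with means $u_1(a),\dots,u_n(a)$. It may be adaptive, randomized and computationally unbounded. We require only that it stop almost surely on every game and output a mixed action.

In *cross-play*, $n$ learners run with independent samples and independent internal randomness. Learner $i$ supplies the strategy $\hat\pi_i$ of player $i$. The algorithms may be designed jointly, and each may simulate all the players during training.

**Theorem 3 (Minimax cross-play).** For all $n,m\ge2$,
$$\inf_{\text{learners}}\ \sup_{u\in\mathcal G_{n,m}}\mathbb E\,\mathrm{gap}(\hat\pi;u)=\mathrm{gap}^\star(n,m).$$
Moreover, for any learners there is a game on which, for every $K>1$,
$$\Pr\Big[\mathrm{gap}(\hat\pi;u)\ge1-K\big(1-\mathrm{gap}^\star(n,m)\big)\Big]\ge1-\frac1K.$$

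The learners are not assumed to be continuous. Sampling noise makes their average output continuous, even if they use discontinuous tie-breaking. By contrast, a single run can estimate every payoff and return a Nash equilibrium of its estimate, which has arbitrarily small expected exploitability in self-play.

For an episodic Markov game, exploitability is the largest gain in total reward from a unilateral change of policy.

**Corollary 1 (Markov games).** Consider Markov games with $n$ players, $m$ actions each, $2^n+1$ states, horizon $H\ge2$ and known rewards in $[0,1]$. Every continuous map from transition kernels to product policies has worst-case exploitability at least
$$(H-1)\,\mathrm{gap}^\star(n,m)\ \ge\ (H-1)\left(1-O\!\left(\frac1m+\frac{\log n}{n}\right)\right).$$
The same bound holds in expectation for cross-play between independent learners with a generative model.

These games are linear Markov games with indicator features. The bound thus applies to algorithms designed for the whole linear class, at every sample size.

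### 4.2 When Can RQRE Be Stable?

**Corollary 2.** Suppose some continuous rule on $\mathcal G_{n,2}$ always returns an entropic RQRE with parameters $(\epsilon,\tau)$. Then, for an absolute constant $C$,
$$\min\{\epsilon,1\}\le C\sqrt{\frac{1+\tau}{n}}.$$
The same conclusion holds if the entropic RQRE is unique in every game of $\mathcal G_{n,2}$.

At fixed precision, stability therefore requires risk aversion that grows at least linearly in $n$. Each player's own objective is strongly concave for all $\epsilon$ and $\tau$, so that property alone cannot give the Lipschitz estimate in Corollary 2 of Gonzales et al. (2026). The uniqueness postulated in their Assumption 3 is a substantive restriction on the parameters or the games.

Their regret is measured in the regularized, risk-adjusted objective. Theorem 1 concerns the original payoffs and does not bound that regret. The proofs for this section are in Appendix D.

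## 5 Conclusion

In general games with many players, a stable choice of independent strategies is asymptotically as exploitable as random play. The same is true of a team of independently trained agents. Useful uniform guarantees must therefore rely on structure in the game, on shared data or randomness, or on a different measure of performance.

These are worst-case results, and the hard game depends on the rule. Three questions remain open. For $m>n/\log n$, our bounds differ by up to a logarithmic factor. For two players, Theorem 1(a) is vacuous and the exact constant is unknown. Finally, we have not determined the frontier for linear Markov games with a fixed small feature dimension.

## Appendix A. Extended Discussion & Related Work

**Stable equilibria in reinforcement learning.** Xie et al. (2020) met the instability of stage equilibria in linear Markov games and handled it by rounding payoffs to a net. That device is suited to centralized training. Mazumdar et al. (2025) and Zhang and Mazumdar (2026) give sufficient conditions on risk aversion and bounded rationality for tractability, and the latter also give conditions for uniqueness and Lipschitz continuity. Theorem 1 bounds the exploitability attainable under any conditions that guarantee continuity.

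**Continuity of equilibrium selection.** The failure of continuous selection for exact Nash equilibria is classical. Kohlberg and Mertens (1986) describe the equilibrium graph, and Pauly (2009) studies the degree of discontinuity. Balcan and Braverman (2017) restrict attention to games whose equilibria are stable.

For perturbations of time preferences, Neyman (2026) constructs global continuous selections for convex solution concepts, such as approximate correlated equilibrium, and local selections for approximate Nash equilibrium. We know of no earlier lower bound for continuous approximate Nash selection beyond the small constants obtainable as in Example 1.

**Other impossibility results.** Hart and Mas-Colell (2003), Milionis et al. (2022) and Soleymani et al. (2026) limit the convergence of learning dynamics. Goldberg and Pastink (2013) bound the accuracy available to two non-communicating players who know only their own payoffs. Our rules see the entire game, and our learners can estimate all of it to arbitrary accuracy.

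**Cross-play and replicability.** Hu et al. (2020) improve cross-play by training agents to be robust to known symmetries. In our proof, symmetry is derived from continuity and then used against the rule. The observation that a learner's output distribution depends continuously on the instance underlies the topological lower bounds of Chase et al. (2023, 2024), and we use it in Theorem 3. Those works bound the probability of identical outputs, whereas we bound the loss from combining outputs. Shared randomness, as in Impagliazzo et al. (2022), lies outside our model.

**Borrowed tools.** The cohomology calculation in Lemma 1 is the one used for hyperplane equipartitions (Fadell and Husseini, 1988; Ramos, 1996; Mani-Levitska et al., 2006). Lemma 3 uses van der Corput's ordering of binary digits. The map $\Lambda$ is the airport cost allocation of Littlechild and Owen (1973), and is closely related to the piecewise-linear soft-max of Epasto et al. (2020). Lemma 6 is a form of the level-one inequality (Talagrand, 1996). Theorem 1(c) smooths the construction of Daskalakis et al. (2009) and its multiplayer extension (Bosse et al., 2010; Briest et al., 2008; Hémon et al., 2008).

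## Appendix B. The Lower Bound

### B.1 Proof Roadmap & Comparison to Prior Art

A bound near $1$ cannot come from a pair of games with no common approximate equilibrium. Any $k$ games share a profile of exploitability at most $1-1/k$, as one sees by applying Kakutani's theorem to the average of their best-response correspondences. We use a family with many parameters instead. The idea is clearest for two actions, written $\pm1$.

**Step 1: Keys.** Give player $k$ a sign $\sigma_k$. At $t=0$, the player is paid for choosing $\sigma_k$. At $t=1$, the player is paid for choosing $g\sigma_k$, where $g$ is the sign of the vote $\frac1n\sum_k\sigma_ka_k$. Interpolate linearly in $t$.

**Step 2: Symmetry from continuity.** At $t=1$, the keys $\sigma$ and $-\sigma$ define the same game. The rule returns the same profile for both, so its two expected votes are opposite. We can pass from $\sigma$ to $-\sigma$ while only a few keys are uncertain at any time. Somewhere along the way, the expected vote is zero.

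**Step 3: A narrow but certain majority.** At $t=0$, a good rule has a large expected vote. Between these two situations, the expected vote is of order $\sqrt{\log n/n}$. The outcome of the vote is then almost certain, yet barely half the players choose their winning action.

**Step 4: Many actions.** We determine each winning action through $r$ successive votes. A Borsuk–Ulam argument controls all the votes at once. Revealing the least significant digit first makes their errors form a geometric series.

### B.2 Technical Lemmas

Put $M_j=r2^{j-1}$ and $\mathbb S=S^{M_1}\times\dots\times S^{M_r}$, a product of unit spheres. The group $\Gamma=\{\pm1\}^r$ acts by $ge=(g_1e_1,\dots,g_re_r)$. Let $\Pi:\mathbb R^r\to[0,1]^r$ be coordinatewise clipping.

**Lemma 1 (Borsuk–Ulam with a fixed point).** For every continuous $\xi:\mathbb S\times[0,1]^r\to\mathbb R^r$ and every $y\in\mathbb R^r$, there is a point $(e,t)$ such that
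$$\xi(ge,t)=\xi(e,t)\ \text{ for all }g\in\Gamma,\qquad t=\Pi\big(t+\xi(e,t)-y\big).$$

*Proof.* Let $D=[-1,2]^r$. For $J\subseteq[r]$, let $\chi_J(g)=\prod_{j\in J}g_j$, and define on $\mathbb S\times D$
$$\xi^J(e,t)=2^{-r}\sum_{g\in\Gamma}\chi_J(g)\,\xi(ge,\Pi t).$$
Then $\xi^J(ge,t)=\chi_J(g)\xi^J(e,t)$ and $\xi(ge,\Pi t)=\sum_J\chi_J(g)\xi^J(e,t)$. It therefore suffices to find a zero of
$$\Psi(e,t)=\Big(t-\Pi\big(\Pi t+\xi^{\emptyset}(e,t)-y\big),\ \big(\xi^J(e,t)\big)_{J\ne\emptyset}\Big).$$

Let $X=\mathbb S/\Gamma=\prod_j\mathbb{RP}^{M_j}$. Let $\mathcal L_J$ be the line bundle over $X$ associated with $\chi_J$, and put $W=\bigoplus_{J\neq\emptyset}\mathcal L_J^{\oplus r}$. The map $\Psi$ is a section of $\mathbb R^r\oplus W$ over $X\times D$.

Consider the straight-line homotopy from $\Psi$ to $\Psi_0(e,t)=(t,0)$. Its first component is always $t$ minus a point of $[0,1]^r$, so it never vanishes on $X\times\partial D$. The two sections thus pull the mod $2$ Thom class back to the same element of $H^*(X\times D,X\times\partial D;\mathbb F_2)$.

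If $\Psi$ had no zero, this element would vanish. Computed from $\Psi_0$, it is the cross product of the top Stiefel–Whitney class of $W$ with the generator of $H^r(D,\partial D;\mathbb F_2)$; see Milnor and Stasheff (1974, §§4, 8–10) for these standard properties. The Whitney product formula gives
$$w_{\rm top}(W)=\prod_{J\ne\emptyset}\Big(\sum_{j\in J}x_j\Big)^r\quad\text{in}\quad H^*(X;\mathbb F_2)=\frac{\mathbb F_2[x_1,\dots,x_r]}{(x_1^{M_1+1},\dots,x_r^{M_r+1})}.$$
Exactly $2^{j-1}$ sets $J$ have largest element $j$. In lexicographic order with $x_r\succ\dots\succ x_1$, the leading monomial of the product is therefore $\prod_jx_j^{M_j}$, with coefficient $1$. This monomial survives in the quotient, so $w_{\rm top}(W)\neq0$. By the Künneth formula the cross product is nonzero, and $\Psi$ has a zero. ∎

**Lemma 2 (Almost deterministic signs).** If $M<n$, there is a continuous odd map $\mu:S^M\to[-1,1]^n$ such that, for each $e$, all but at most $M$ coordinates of $\mu(e)$ equal $\pm1$.

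*Proof.* The nonzero polynomial $P_e(x)=\sum_{l=0}^Me_lx^l$ has at most $M$ roots. Let $\lambda(e)$ be the $(M+1)$-st smallest of $|P_e(1)|,\dots,|P_e(n)|$. This function is positive, continuous and even. Let $\mu_k(e)$ be $P_e(k)/\lambda(e)$ clipped to $[-1,1]$. ∎

Next we turn strings of signs into actions. For $z\in\{\pm1\}^r$, define
$$N(z)=\sum_{j=1}^r2^{j-1}\mathbf 1\{z_j=-1\},\qquad \iota(z)=\lfloor mN(z)/q\rfloor\in A.$$
For a string $z$ of length at most $r$, let $w(z)\in\Delta(A)$ be the law of $\iota$ on a uniformly random completion of $z$. For a string of length less than $r$, let $d(z)=\frac12\big(w(z,+1)-w(z,-1)\big)$. Then
$$w(z,\pm1)=w(z)\pm d(z).\tag{5}$$
Write $\alpha_j=2^{j-r}$.

**Lemma 3 (Balanced decoding).** For every action $b$, we have $w(\emptyset)(b)\le\lceil q/m\rceil/q$. If $z$ has length $j-1$, then
$$|d(z)(b)|\le\min\{\alpha_j/2,\ w(z)(b)\}.$$

*Proof.* The integers decoded as $b$ are those in $[bq/m,(b+1)q/m)$, and there are at most $\lceil q/m\rceil$ of them.

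Fixing $z$ fixes $N$ modulo $2^{j-1}$. Among the integers of this interval with that residue, the $j$-th binary digit alternates. The counts for its two values thus differ by at most one. Each of $(z,+1)$ and $(z,-1)$ has $1/\alpha_j$ completions, so $|d(z)(b)|\le\alpha_j/2$. The other bound follows from (5), since $w(z,\pm1)\ge0$. ∎

**The family of games.** Since $M_j<n$, Lemma 2 gives a map $\mu^j$ on $S^{M_j}$ for each $j$. For $(e,t)\in\mathbb S\times[0,1]^r$ and $a\in A^n$, run the following experiment.

First draw independent *keys* $\sigma_{k,j}\in\{\pm1\}$ with means $\mu_k^j(e_j)$, for $k\in[n]$ and $j\in[r]$. Then construct *labels* $\zeta_{k,j}$ in rounds $j=1,\dots,r$:

1. Compute the vote $V_j=\frac1n\sum_k\sigma_{k,j}\,d(\zeta_{k,<j})(a_k)$.
2. With probability $1-t_j$, set $g_j=+1$. Otherwise set $g_j=\operatorname{sign}V_j$, breaking a tie with a fair coin.
3. Set $\zeta_{k,j}=g_j\sigma_{k,j}$ for every $k$.

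Here $\zeta_{k,<j}=(\zeta_{k,1},\dots,\zeta_{k,j-1})$, and all coins are independent. Define
$$u^{e,t}_i(a)=\Pr\big[a_i=\iota(\zeta_{i,1},\dots,\zeta_{i,r})\big].$$

**Lemma 4 (Invariance).** The map $(e,t)\mapsto u^{e,t}$ is continuous. If $t_j=1$, negating $e_j$ leaves $u^{e,t}$ unchanged.

*Proof.* Each payoff is a polynomial in $t$ and the key means, which gives continuity.

Since $\mu^j$ is odd, the experiment with $e_j$ negated can be coupled to the original by negating every $\sigma_{k,j}$ and the tie-breaking coin of round $j$. Earlier rounds are unaffected, and $V_j$ changes sign. Because $t_j=1$, so does $g_j$. The labels $\zeta_{k,j}$ are therefore unchanged. Later rounds depend on round $j$ only through these labels. ∎

### B.3 Proof of Theorem 2

Let $\tilde f$ be a continuous rule within distance $\omega$ of $f$. For a profile $p$ and $0\le j\le r$, define
$$\Phi_j(e,p)=\frac1n\sum_k\mathbb E_\sigma\big\langle w(\sigma_{k,\le j}),p_k\big\rangle.$$
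By (5),
$$\Phi_j(e,p)-\Phi_{j-1}(e,p)=\frac1n\sum_k\mathbb E_\sigma\big[\sigma_{k,j}\langle d(\sigma_{k,<j}),p_k\rangle\big].\tag{6}$$
Let $\xi_j(e,t)$ be the value of (6) at $p=\tilde f(u^{e,t})$. It is continuous in $(e,t)$.

**Step 1: Choosing the game.** Apply Lemma 1 with
$$y_j=\eta\sqrt{\alpha_j}+\omega\alpha_j>0,$$
and fix the resulting point $(e,t)$.

Suppose that $t_j=1$. By Lemma 4, negating $e_j$ preserves the game and hence the output of $\tilde f$. For a fixed profile, it negates (6). It therefore negates $\xi_j$. Lemma 1 says that it also preserves $\xi_j$, so $\xi_j(e,t)=0$. The fixed-point equation then gives $t_j=\max\{1-y_j,0\}<1$, a contradiction.

Thus every $t_j<1$, and the fixed-point equation implies
$$\xi_j(e,t)\le y_j\ \text{ for all }j,\qquad \xi_j(e,t)=y_j\ \text{ whenever }t_j>0.\tag{7}$$

Set $u=u^{e,t}$, $\pi=f(u)$ and $\tilde\pi=\tilde f(u)$. Let $I$ be the set of players whose $r$ keys are all deterministic. By Lemma 2, $|I|\ge n-\sum_jM_j\ge n-rq$. For $i\in I$, put $a_i^\star=\iota(\sigma_{i,1},\dots,\sigma_{i,r})$.

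**Step 2: The winning actions receive little mass.** We have $\sum_j\sqrt{\alpha_j}<4$ and $\sum_j\alpha_j<2$. Lemma 3 and (7) give
$$\Phi_j(e,\tilde\pi)\le\frac{\lceil q/m\rceil}q+4\eta+2\omega.$$
The entries of $w$ lie in $[0,1]$, so replacing $\tilde\pi$ by $\pi$ adds at most $\omega$. Hence
$$\Phi_j(e,\pi)\le\rho:=\theta+4\eta\qquad(0\le j\le r).\tag{8}$$
For a complete string $z$, the distribution $w(z)$ is the point mass at $\iota(z)$. Taking $j=r$ in (8) and discarding the players outside $I$ proves (3).

**Step 3: The votes are almost certain.** Let
$$V_j^+(\sigma,a)=\frac1n\sum_kY_k,\qquad Y_k=\sigma_{k,j}\,d(\sigma_{k,<j})(a_k).$$
This is the vote in round $j$ when all earlier signs are $+1$. Draw $a\sim\pi$ independently of the keys, and fix $j$ with $t_j>0$.

The entries of $d(\sigma_{k,<j})$ lie in an interval of length $\alpha_j$. By (6) and (7),
$$\mathbb EV_j^+\ge\xi_j(e,t)-\omega\alpha_j=\eta\sqrt{\alpha_j}.$$
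The $Y_k$ are independent. Lemma 3 and (8) give $|Y_k-\mathbb EY_k|\le\alpha_j$ and
$$\sum_k\mathbb EY_k^2\le\frac{\alpha_j}2\,n\,\Phi_{j-1}(e,\pi)\le\frac{n\alpha_j\rho}2.$$
Bernstein's inequality yields
$$\Pr\Big[V_j^+\le\tfrac12\eta\sqrt{\alpha_j}\Big]\le\exp\left(-\frac{n^2\eta^2\alpha_j/4}{n\alpha_j\rho+n\eta\alpha_j^{3/2}/3}\right)\le\exp\left(-\frac{n\eta^2}{5\rho}\right)\le\frac\delta r.$$
The second inequality uses $\alpha_j\le1$ and $4\eta\le\rho$. The third uses $n\eta^2\ge5\theta L+20\eta L=5\rho L$.

With probability at least $1-\delta$, we therefore have $V_j^+>\frac12\eta\sqrt{\alpha_j}$ for every $j$ with $t_j>0$.

**Step 4: No single player can change a vote.** Changing one action changes $V_j^+$ by at most $\alpha_j/n$. This is less than $\frac12\eta\sqrt{\alpha_j}$, because $\eta\ge20\log2/n$.

Fix $i\in I$. Let $\mathcal E_i$ be the event that $V_j^+(\sigma,(b,a_{-i}))>0$ for all $b\in A$ and all $j$ with $t_j>0$. It depends only on $(\sigma,a_{-i})$ and has probability at least $1-\delta$.

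On $\mathcal E_i$, induction over the rounds shows that the experiment at $(b,a_{-i})$ sets every $g_j=+1$, whatever $b$ and the coins are. The labels then equal the keys, so player $i$ wins exactly when $b=a_i^\star$. It follows that
$$\max_b\big|u_i(b,a_{-i})-\mathbf 1\{b=a_i^\star\}\big|\le\Pr[\mathcal E_i^c\mid a_{-i}].$$
Taking expectations proves (2). ∎

### B.4 Proof of Theorem 1(a) and of (4)

By (2), every $i\in I$ satisfies
$$\mathrm{reg}_i(\pi;u)\ge1-2\delta-\pi_i(a_i^\star).\tag{9}$$

Put $s=\log n/n$ and $\beta=\sqrt{s/m}+s$. If $\beta>1/8$, part (a) is trivial for $C\ge8$. Otherwise let $q=2^r\ge2$ be the largest power of two not exceeding $1/(4\beta)$, and take $\delta=1/n$. Then $q\le n$, so $r\le2\log n$ and $L\le2\log n$. Moreover,
$$\frac{rq}n\le2qs\le\frac s{2\beta}\le\frac12,\qquad \theta\le\frac1m+8\beta+3\omega,$$
$$\eta\le\sqrt{10\theta s}+40s=O(\beta+\omega).$$
Thus Theorem 2 applies, and $n/|I|\le1+s/\beta\le2$. By (3), some $i\in I$ has
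$$\pi_i(a_i^\star)\le\Big(1+\frac s\beta\Big)\Big(\frac1m+O(\beta+\omega)\Big)=\frac1m+O(\beta+\omega),$$
where we used $s/m\le\beta^2$. Together with (9) and $\delta=O(\beta)$, this proves (a).

For (4), we may assume $\sqrt s\le1/8$. Let $q$ be the largest power of two not exceeding $1/(4\sqrt s)$, and keep $\delta=1/n$. Then $rq/n\le\sqrt s/2$ and $\theta+4\eta\le1/m+O(\sqrt s+\omega)$. Sum (9) over $I$, apply (3), and use that the remaining regrets are nonnegative. ∎

## Appendix C. The Upper Bounds

### C.1 Technical Lemmas

In C.1 and C.2 we assume $m\le n/\log n$. The choice of $\gamma$ gives
$$\max\{2\log4,\ \tfrac14\log n\}\le\log(1/\gamma)\le\tfrac{17}4\log n.$$
Consequently $\psi(1)\ge\frac17\sqrt{\log n}$ and $\kappa\psi(1)\le\frac12$.

The vector $\Lambda(h)$ has total mass $\max_bh_b$, and its entries are weakly ordered like those of $h$. Thus (1) is a response function, and all its entries are at least $1/(2m)$.

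Let $\mathcal P$ be the compact convex set of profiles whose entries are all at least $1/(2m)$. We measure differences of profiles by $\|h\|=\max_k\|h_k\|_2$.

**Lemma 5 (Dimension-free smoothness).** For all $v,v'\in[0,1]^A$,
$$\|R(v)-R(v')\|_2\le4\kappa\,\|\psi(v)-\psi(v')\|_\infty.$$

*Proof.* Number the actions $1,\dots,m$ in any order. On the closed cone $h_1\ge\dots\ge h_m\ge0$, the map $\Lambda$ is linear:
$$\Lambda(h)_k=\frac{h_k}k-\sum_{l>k}\frac{h_l}{l(l-1)}.$$
The absolute values of these coefficients sum to at most $2/k$. Since $\sum_k4/k^2<9$, the map is $3$-Lipschitz from $\ell_\infty$ to $\ell_2$ on the cone. Every segment splits into finitely many pieces, each lying in one such cone, so the bound holds globally. The first term of (1) contributes at most a further $\kappa/\sqrt m\le\kappa$ to the constant. ∎

**Lemma 6 (Nearly certain payoffs are insensitive).** For every $F:A^n\to[0,1]$, the map $\pi\mapsto\psi(1-\mathbb E_\pi F)$ is $3\sqrt{mn}$-Lipschitz on $\mathcal P$.

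*Proof.* Let $\ell=\mathbb E_\pi F$. Take a direction $h$ with $\|h\|\le1$ and $\sum_bh_k(b)=0$ for each $k$. The directional derivative of $\ell$ is
$$\ell'=\mathbb E_\pi[FZ],\qquad Z=\sum_k\frac{h_k(a_k)}{\pi_k(a_k)}.$$
The summands of $Z$ are independent and centered. Each has absolute value at most $2m$ and variance at most $2m$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\pm\lambda Z}\le e^{2mn\lambda^2}\qquad\text{for }0<\lambda\le\frac1{2m}.$$

Suppose $\ell\in[\gamma,1/4]$. Jensen's inequality for the probability measure with density $F/\ell$ gives
$$e^{\pm\lambda\ell'/\ell}\le\frac{\mathbb E[Fe^{\pm\lambda Z}]}{\ell}\le\frac{e^{2mn\lambda^2}}\ell,\qquad\text{so}\qquad\frac{|\ell'|}\ell\le2mn\lambda+\frac{\log(1/\ell)}\lambda.$$
Choose $\lambda=\frac15\sqrt{\log(1/\ell)/(mn)}$. This is at most $1/(2m)$, because $\log(1/\ell)\le\frac{17}4\log n\le\frac{17n}{4m}$. We obtain $|\ell'|/\ell\le6\sqrt{mn\log(1/\ell)}$. The derivative of $\sqrt{\log(1/\ell)}$ is therefore at most $3\sqrt{mn}$ in absolute value.

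Outside $[\gamma,1/4]$, the function $\ell\mapsto\psi(1-\ell)$ is locally constant. Along a segment in $\mathcal P$, the function $\ell$ is a polynomial, so integrating piecewise completes the proof. ∎

### C.2 Proof of Theorem 1(b)

**Contraction.** Define $\mathcal T_u:\mathcal P\to\mathcal P$ by $\mathcal T_u(\pi)_i=R(u_i(\cdot,\pi_{-i}))$. Apply Lemma 6 to $F(a)=1-u_i(b,a_{-i})$ for each $i$ and $b$, and then apply Lemma 5. This gives
$$\|\mathcal T_u(\pi)-\mathcal T_u(\pi')\|\le12\kappa\sqrt{mn}\,\|\pi-\pi'\|=\tfrac12\|\pi-\pi'\|.$$
Every QRE lies in $\mathcal P$. Hence there is a unique QRE $f(u)$, and Algorithm 1 converges to it at rate $2^{-T}$.

**Stability.** The function $\psi$ is $1/(2\gamma)$-Lipschitz. Lemma 5 gives $\|\mathcal T_u(\pi)-\mathcal T_{u'}(\pi)\|\le(2\kappa/\gamma)\|u-u'\|_\infty$, and the fixed points differ by at most twice this amount. Therefore
$$\|f_i(u)-f_i(u')\|_1\le\frac{4\kappa\sqrt m}\gamma\|u-u'\|_\infty=\frac{8}{3n^{1/4}}\|u-u'\|_\infty\le3\|u-u'\|_\infty.$$

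**Exploitability.** Fix $i$, let $v=u_i(\cdot,f_{-i}(u))$, and let $v^\star=\max_bv_b$.

Suppose first that $v^\star\le1-\gamma$. A best action has probability at least $1/m$ under $R(v)$, so
$$\mathrm{reg}_i\le\Big(1-\frac1m\Big)(1-\gamma)\le1-\frac1m-\frac\gamma2.$$

Suppose instead that $v^\star>1-\gamma$. The second term of (1) then has mass $B=\kappa\psi(1)$ and is supported on actions of value above $3/4$. Hence
$$\mathrm{reg}_i\le(1-B)\Big(1-\frac1m\Big)+\frac B4\le1-\frac1m-\frac B4.$$

Both $\gamma$ and $B$ are $\Omega\big(\sqrt{\log n/(mn)}\big)$. This proves (b) for $\omega=0$.

**Positive $\omega$.** Let $\lambda=\omega/(1-1/m)\in(0,1]$. Perturb the game so that each chosen action is independently replaced by a uniform one with probability $1-\lambda$. Choose any Nash equilibrium $p$ of the perturbed game, and output $\pi_i=(1-\lambda)\mathrm{unif}(A)+\lambda p_i$.

This rule is within distance $\omega$ of uniform play, so it is $\omega$-stable. Each $p_i$ is a best response to $\pi_{-i}$ in the original game. Its exploitability is therefore at most $(1-\lambda)(1-1/m)=1-1/m-\omega$. Whichever of this rule and the QRE rule has the better guarantee proves (b). ∎

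### C.3 Proof of Theorem 1(c)

Uniform play gives $1-1/m$. Fix $\varepsilon>0$. We construct by induction a continuous $n$-player rule with exploitability at most $1-1/n+\varepsilon$. For one player, a softmax of sufficiently high precision works.

For $n\ge2$, fix player $n$'s action at $0$ and apply the $(n-1)$-player rule to the remaining game. Player $n$ then plays $0$ with probability $1-1/n$, and otherwise plays an $\varepsilon$-optimal softmax response to the others. That player's regret is at most $1-1/n+\varepsilon$. Each other player's regret is convex in $\pi_n$, so it is at most
$$\Big(1-\frac1n\Big)\Big(1-\frac1{n-1}+\varepsilon\Big)+\frac1n\le1-\frac1n+\varepsilon.\qquad∎$$

## Appendix D. Proofs for Cross-Play & RQRE

**Proof of Theorem 3.** Given the learners, define $f_i(u)=\mathbb E_u\hat\pi_i$. We first show that $f$ is continuous.

For each $T$ and $b$, the function
$$u\mapsto\mathbb E_u\big[\hat\pi_i(b)\,\mathbf 1\{\text{learner }i\text{ stops within }T\text{ queries}\}\big]$$
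is a polynomial. Indeed, there are finitely many transcripts of length at most $T$. Each contributes a product of Bernoulli likelihoods times a coefficient that does not depend on $u$.

These polynomials increase to $f_i(u)(b)$, which is therefore lower semicontinuous. Since $\sum_bf_i(u)(b)=1$, each coordinate is also upper semicontinuous. Thus $f$ is continuous.

Independence of the learners and multilinearity of the payoffs give
$$\mathbb E\,u_i(\hat\pi)=u_i(f(u)),\qquad \mathbb E\max_bu_i(b,\hat\pi_{-i})\ge\max_bu_i(b,f_{-i}(u)).$$
Hence $\mathbb E\,\mathrm{gap}(\hat\pi;u)\ge\mathrm{gap}(f(u);u)$. The right side is continuous on a compact cube, so it is at least $\mathrm{gap}^\star(n,m)$ for some $u$. Markov's inequality applied to $1-\mathrm{gap}(\hat\pi;u)\ge0$ gives the probability bound.

Conversely, fix a continuous rule $f$. Learner $i$ samples every joint action $T$ times, forms the empirical game $\hat u^{(i)}$, and outputs $f_i(\hat u^{(i)})$. As $T\to\infty$, the estimates converge in probability, uniformly in $u$. Both $f$ and $\mathrm{gap}$ are bounded and uniformly continuous. The expected exploitability therefore converges uniformly to $\mathrm{gap}(f(u);u)$. Taking the infimum over $f$ finishes the proof. ∎

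**Proof of Corollary 1.** Given $u\in\mathcal G_{n,m}$, take an initial state with zero reward and an absorbing state for each $v\in\{0,1\}^n$. State $v$ pays player $i$ the reward $v_i$ at every step. At the initial state, joint action $a$ leads to a state whose coordinates are independent Bernoulli variables with means $u_i(a)$.

Only the first action matters, and player $i$'s value is $(H-1)u_i$. The kernel is continuous in $u$, so a continuous policy map induces a continuous rule. A sampled initial transition is exactly one query in the sense of Section 4.1, and the other transitions carry no information. Apply Theorems 1 and 3, together with $2\sqrt{\log n/(mn)}\le1/m+\log n/n$. ∎

**Proof of Corollary 2.** We may assume $n\ge3$ and $1+\tau\le n$, since otherwise the claim is trivial. Apply Theorem 2 with $m=2$, $r=1$, $\omega=0$ and $\delta=e^{-\tau}/4$. Then $\theta=1/2$ and $\eta=O\big(\sqrt{(1+\tau)/n}\big)$.

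The first-order condition in Definition 2 is
$$\pi_i(b)\propto\exp\big(\epsilon\,\mathbb E_{a_{-i}\sim p}\,u_i(b,a_{-i})\big),\qquad p(a_{-i})\propto\pi_{-i}(a_{-i})\,e^{-\tau u_i(\pi_i,a_{-i})}.$$
Payoffs lie in $[0,1]$, so $p\le e^\tau\pi_{-i}$ pointwise. For $i\in I$, equation (2) shows that $a_i^\star$ beats the other action under $p$ by at least $1-2e^\tau\delta=1/2$. Thus
$$\pi_i(a_i^\star)\ge\tfrac12+\tfrac12\tanh(\epsilon/4).$$
Since $|I|\ge n-2$, equation (3) gives
$$\tanh(\epsilon/4)\le\frac{2+8n\eta}{n-2}=O\!\left(\sqrt{\frac{1+\tau}n}\right),$$
which proves the first claim.

The objective in Definition 2 is jointly continuous in $(x,\pi,u)$. The RQRE correspondence therefore has a closed graph and takes values in a compact set. If it is single-valued, it is continuous, and the first claim applies. ∎
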